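\documentclass[9pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of the switching curve theorem for partially collaborative servers in tandem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a Markovian clearing system with two stations in tandem, linear holding costs, a dedicated server at each station, and one flexible server. Two servers sharing a job work faster than either does alone, but possibly slower than the sum of their rates. Papachristos and Pandelis proved that the optimal assignment of the flexible server follows a switching curve with slope at least $-1$ under three conditions: holding a job costs at least as much upstream as downstream, the flexible server is at least as fast upstream as downstream, and at the downstream station it is no faster than the dedicated server. We give a short, self-contained proof that does not need the third condition. One auxiliary function with one recursion replaces their four decision functions, and a single induction yields both the threshold structure and the bound on the slope.
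\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{his} note concerns a line of two stations that must be cleared of a given set of jobs at minimum expected holding cost. Each station has its own server, and a cross-trained server may help at either one. One expects this flexible server to work downstream exactly when the downstream queue reaches a threshold that depends on the upstream queue. Our aim is a simple proof of this property when servers lose efficiency by sharing a job.

When the rates of collaborating servers add up (\emph{full collaboration}), the property is well understood. Farrar \cite{Farrar} obtained a switching curve with slope at least $-1$. Results of the same kind were found by Wu, Lewis, and Veatch \cite{WLV} for servers with varying speeds, by Pandelis \cite{P07} for jobs that may leave after the first station, and by Pandelis \cite{P08} for servers with operating costs. Servers that cannot share a job were treated in \cite{P14}. The method of propagating inequalities along the directions of service completions is classical; see Weber and Stidham \cite{WS} and Veatch and Wein \cite{VW}. We use it here as well.

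The closest work is that of Papachristos and Pandelis \cite{PP}, who studied subadditive rates (\emph{partial collaboration}). Their main result \cite[Theorem~1]{PP} establishes the switching curve and its slope under one condition on the holding costs and two on the service rates. They later studied a tandem system with collaborating servers under discounted and average cost criteria \cite{PP20}. The proof in \cite{PP} is the only one we know for the clearing problem. It uses four decision functions, according to which stations hold a single job, and nine coupled recursive equations. Monotonicity, limiting behavior, and the slope are then handled by separate arguments, with case distinctions on the signs of these functions.

In this paper we prove their theorem in full, without one of the two conditions on the service rates. That this condition is unnecessary was suggested by numerical experiments in \cite{PP}. The proof rests on two observations. First, if the marginal values of the two service completions are centered by suitable multiples of the holding cost rate, their difference satisfies the same recursion in every state with both stations occupied. Second, the loss caused by partial collaboration obstructs the induction only when one job is left upstream, and there it is offset by a term coming from the state in which the upstream station is empty. No lemma of \cite{PP} is assumed.

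Section~II describes the model and rules out idling. Section~III introduces the auxiliary function and proves the theorem, and Section~IV concludes. The three lemmas are proved in the Appendix.

\section{Problem Formulation and Preliminaries}

The model is that of \cite{PP}. Jobs visit Station~1, then Station~2, and then leave. There are no arrivals. A job at Station~$i$ costs $h_i>0$ per unit time. Service times are exponential, with rate $\nu_i$ for the dedicated server of Station~$i$ and rate $\mu_i$ for the flexible server when it works there. Servers may idle, and they may be reassigned at no cost after every service completion. Two servers at Station~$i$ may serve different jobs, or they may share one job at rate $\nu_i+\xi_i$. Throughout,
\begin{equation}\label{model}
0<\xi_i\le\mu_i<\nu_i+\xi_i,\qquad i=1,2.
\end{equation}
Collaboration is partial if $\xi_i<\mu_i$ and full if $\xi_i=\mu_i$; both are allowed. We write
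\[
\sigma=\nu_2+\mu_2,\qquad \gamma=h_2/\sigma,\qquad \delta=\mu_1-\xi_1,
\]
and note that $0\le\delta<\nu_1$.

The state $x=(x_1,x_2)$ lists the numbers of jobs at the two stations, and its cost rate is $c(x)=h_1x_1+h_2x_2$. A completion at Station~1 or~2 leads, respectively, to
\[
T_1x=(x_1-1,x_2+1),\qquad T_2x=(x_1,x_2-1).
\]
Let $m_i(x)=\mu_i$ if $x_i\ge2$, and $m_i(x)=\xi_i$ otherwise. By \eqref{model}, the largest service rate at a nonempty Station~$i$ is $\nu_i+m_i(x)$ with the flexible server and $\nu_i$ without it. Let $\mathcal A(x)$ be the set of feasible pairs $\rho=(\rho_1,\rho_2)$ of service rates.

Let $V(x)$ be the minimum expected cost of clearing the system from $x$. Define the marginal values
\[
f_i(x)=V(x)-V(T_ix)\quad\text{if }x_i\ge1,
\]
and $f_i(x)=0$ if $x_i=0$. Every completion lowers $2x_1+x_2$ by one, and all our inductions are on this quantity. Conditioning on the first completion shows that, for $x\ne(0,0)$, $V(x)$ is the minimum of $[c(x)+\sum_i\rho_iV(T_ix)]/(\rho_1+\rho_2)$ over nonzero $\rho\in\mathcal A(x)$. Equivalently,
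\begin{equation}\label{opt}
c(x)=\max_{\rho\in\mathcal A(x)}\{\rho_1f_1(x)+\rho_2f_2(x)\},
\end{equation}
and the optimal allocations are the maximizers. In particular,
\begin{equation}\label{axes}
f_1(x_1,0)=\frac{h_1x_1}{\nu_1+m_1},\qquad
f_2(0,x_2)=\frac{h_2x_2}{\nu_2+m_2}.
\end{equation}
Since $2(\nu_1+\xi_1)>\nu_1+\mu_1$, the sequence $f_1(x_1,0)$ is increasing. For $x_1,x_2\ge1$ the two completions commute, so
\begin{equation}\label{comm}
f_1(x)-f_1(T_2x)=f_2(x)-f_2(T_1x).
\end{equation}

The positivity of the marginal values is stated in \cite[Lemmas~1 and~3]{PP}, with a reference to inductive arguments in \cite{P14}. We prove a quantitative version.

\begin{lemma}\label{pos}
Let $h_1\ge h_2$. Then $f_1(x)>0$ for $x_1\ge1$, and $f_2(x)\ge\gamma\max\{1,x_2-1\}$ for $x_2\ge1$.
\end{lemma}

\section{The Optimal Policy}

Assume from now on that $h_1\ge h_2$. By \eqref{opt} and Lemma~\ref{pos}, each nonempty station should work at the largest rate available to it, so only the position of the flexible server remains to be chosen. Put
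\[
H_k=\nu_1f_1+\nu_2f_2+m_kf_k-c,\qquad k=1,2.
\]
For $x\ne(0,0)$, equation \eqref{opt} reads $\max\{H_1(x),H_2(x)\}=0$. Assigning the flexible server to Station~$k$ is optimal exactly when $H_k(x)=0$, and we then say that \emph{Station~$k$ is optimal at $x$}. An empty station is never optimal. As in \cite{PP}, ``the optimal policy'' is the one that chooses Station~1 in case of a tie.

Let $D=\nu_1\mu_2+\nu_2\mu_1+\mu_1\mu_2$, $\alpha=\mu_2/D$, and $\beta=\mu_1/D$. These constants are chosen so that
\begin{equation}\label{ab}
(\nu_1+\mu_1)\alpha+\nu_2\beta=\nu_1\alpha+\sigma\beta=1.
\end{equation}
Thus, with at least two jobs at each station, the two assignments tie when $(f_1,f_2)=(\alpha c,\beta c)$. Note also that \eqref{ab} gives $\beta h_2<\gamma$. We measure the marginal values from this tie point by setting
\begin{gather*}
p=f_1-\alpha c,\qquad q=\beta c-f_2,\\
w=p+q=f_1-f_2+(\beta-\alpha)c.
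\end{gather*}
By \eqref{ab},
\begin{align}
H_1&=(\nu_1+\mu_1)p-\nu_2q-(\mu_1-m_1)f_1,\label{H1}\\
H_2&=\nu_1p-\sigma q-(\mu_2-m_2)f_2,\label{H2}
\end{align}
and by \eqref{comm}, for all $x_1,x_2\ge1$,
\begin{equation}\label{rec}
w(x)=p(T_2x)+q(T_1x)+\beta(h_1-h_2)-\alpha h_2.
\end{equation}

We must show that Station~1 stays optimal when a job is taken out of Station~2 and either discarded (for the threshold) or returned to Station~1 (for the slope). To treat both at once, fix $s\in\{0,1\}$. For $x_2\ge1$ and any function $\phi$ of the state, write
\[
x'=(x_1+s,x_2-1),\qquad \Delta\phi(x)=\phi(x')-\phi(x).
\]
Then $\Delta c=sh_1-h_2$. Taking differences in \eqref{H1} gives
\begin{equation}\label{dH1}
\Delta H_1=r\,\Delta p-\nu_2\Delta q+\delta\eta,\qquad x_1,x_2\ge1,
\end{equation}
where
\[
(r,\eta)=
\begin{cases}
(\nu_1+\mu_1,\ 0), & x_1\ge2,\\
(\nu_1+\xi_1,\ \alpha h_2), & x_1=1,\ s=0,\\
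(\nu_1+\mu_1,\ f_1(x)), & x_1=1,\ s=1.
\end{cases}
\]
The second case uses $\Delta f_1=\Delta p-\alpha h_2$. In all cases $r>\nu_1$ and $\eta\ge0$. Since $f_2\ge0$, taking differences in \eqref{H2} gives
\begin{equation}\label{dH2}
\Delta H_2\le\nu_1\Delta p-\sigma\Delta q,\qquad x_1\ge0,\ x_2\ge2,
\end{equation}
with equality if $x_2\ge3$.

The theorem follows from two lemmas. The first lists the consequences of $\Delta w\ge0$ at a single state. The second feeds them into \eqref{rec} to obtain this inequality whenever both stations are occupied.

\begin{lemma}\label{local}
Let $h_1\ge h_2$, $s\in\{0,1\}$, $x_1,x_2\ge1$, and $\Delta w(x)\ge0$. Then, at $x$,\\
i) $(r+\nu_2)\Delta p\ge-\delta\eta$.\\
ii) If $x_2\ge3$, then $\Delta q\ge0$.\\
iii) If $x_2\ge2$ and Station~1 is optimal at $x$, then it is optimal at $x'$.
\end{lemma}

\begin{lemma}\label{mono}
Let $h_1\ge h_2$, $\mu_1\ge\mu_2$, and $s\in\{0,1\}$. Then $\Delta w(x)\ge0$ for all $x_1,x_2\ge1$.
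\end{lemma}

\begin{theorem}\label{main}
Assume \eqref{model}, $h_1\ge h_2$, and $\mu_1\ge\mu_2$. For every $x_1\ge1$ there is an integer $t(x_1)\ge1$ such that the optimal policy places the flexible server at Station~1 if $x_2<t(x_1)$ and at Station~2 if $x_2\ge t(x_1)$. These thresholds satisfy
\[
t(x_1+1)\ge t(x_1)-1.
\]
\end{theorem}

\begin{IEEEproof}
Fix $x_1\ge1$. If $x_2\ge2$ and Station~1 is optimal at $x$, then $\mu_1f_1\ge m_1f_1\ge\mu_2f_2$, so $\beta f_1\ge\alpha f_2$. Using $H_2\le0$, \eqref{ab}, and Lemma~\ref{pos}, we get
\[
\beta(h_1x_1+h_2x_2)\ge\beta(\nu_1f_1+\sigma f_2)\ge f_2\ge\gamma(x_2-1).
\]
Because $\beta h_2<\gamma$, this fails for large $x_2$. Hence there is a least $x_2$ at which Station~1 is not optimal. Call it $t(x_1)$. It is at least $1$, since Station~1 is optimal at $(x_1,0)$.

By Lemmas~\ref{mono} and~\ref{local}(iii) with $s=0$, optimality of Station~1 at some $x_2>t(x_1)$ would pass down to $t(x_1)$. So only Station~2 is optimal for $x_2\ge t(x_1)$.

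The bound on the slope is trivial if $t(x_1)\le2$. Otherwise, apply the same lemmas with $s=1$ at $(x_1,t(x_1)-1)$. They show that Station~1 is optimal at $(x_1+1,t(x_1)-2)$, so $t(x_1+1)\ge t(x_1)-1$.
\end{IEEEproof}

Theorem~1 of \cite{PP} has the same conclusion under the additional hypothesis $\nu_2\ge\mu_2$. Some restriction on the rates beyond \eqref{model} is needed for the slope: \cite[Example~1]{PP} reports an instance with $\mu_1<\mu_2$ and $\nu_2<\mu_2$ in which the bound fails.

\begin{remark}
Let $d=\mu_1f_1-\mu_2f_2$, the decision function for full collaboration. When $x_1,x_2\ge2$, equation \eqref{opt} gives
\[
Dw=(\nu_1+\nu_2)d+\mu_1\max\{d,0\}+\mu_2\min\{d,0\}.
\]
Away from the boundary, \eqref{rec} is therefore a rewriting of the recursion for $d$ in \cite{PP}, which has a precursor in \cite{P08}. The advantage of $w$ is that its recursion does not change at or next to states with a single job at a station.
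\end{remark}

\section{Conclusion}

For the clearing system with rates satisfying \eqref{model}, $h_1\ge h_2$, and $\mu_1\ge\mu_2$, we derived the switching curve and the bound on its slope from the monotonicity of one function in two directions. The condition $\nu_2\ge\mu_2$ plays no role. The experiments in \cite{PP} also suggest that $\nu_2\ge\mu_2$ could replace $\mu_1\ge\mu_2$, and that the curve is nondecreasing under either condition. Our argument does not settle these two questions.

\appendix

\section*{Proof of Lemma \ref{pos}}

We use induction on $2x_1+x_2$. States with an empty station are covered by \eqref{axes}. Let $x_1,x_2\ge1$, and let $e$ be the common value of the two sides of \eqref{comm}. If $e\ge0$, then $f_1(x)\ge f_1(T_2x)>0$ and $f_2(x)\ge f_2(T_1x)\ge\gamma x_2$, as required.

Suppose $e<0$, and let $\rho$ be optimal at $x$. At $T_2x$ the pair $(\rho_1,0)$ is feasible, and so is $\rho$ itself if $x_2\ge3$. Put $b=f_2(T_2x)$ if $x_2\ge3$, and $b=0$ otherwise. Then \eqref{opt} gives
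\[
h_2=c(x)-c(T_2x)\le\rho_1e+\rho_2\,[f_2(x)-b].
\]
Since $\rho_1e\le0$ and $\rho_2\le\sigma$, it follows that $\rho_2>0$ and $f_2(x)\ge b+\gamma$. With the induction hypothesis for $b$, this is the bound on $f_2$.

At $T_1x$ the pair $(0,\sigma)$ is feasible and $f_2(T_1x)>0$, so $c(T_1x)\ge\rho_2f_2(T_1x)$. Therefore
\[
0\le h_1-h_2=c(x)-c(T_1x)\le\rho_1f_1(x)+\rho_2e.
\]
As $\rho_2e<0$, we conclude that $f_1(x)>0$.

\section*{Proof of Lemma \ref{local}}

Because $H_k\le0$, we have $\Delta H_k\ge0$ if Station~$k$ is optimal at $x'$, and $\Delta H_k\le0$ if it is optimal at $x$. The hypothesis is $\Delta p+\Delta q\ge0$.

i) We may assume $\Delta p<0$, so that $\Delta q\ge-\Delta p>0$. Station~2 is not optimal at $x'$: it is empty there if $x_2=1$, and otherwise $\Delta H_2<0$ by \eqref{dH2}. Thus Station~1 is optimal at $x'$, and \eqref{dH1} yields
\[
0\le\Delta H_1\le(r+\nu_2)\Delta p+\delta\eta.
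\]

ii) If $\Delta q<0$, then $\Delta p>0$. By \eqref{dH1} and the equality case of \eqref{dH2}, both $\Delta H_1$ and $\Delta H_2$ are positive. Then neither station is optimal at $x$, which is impossible.

iii) If the claim fails, then $\Delta H_1<0\le\Delta H_2$. By \eqref{dH1} and \eqref{dH2},
\[
r\,\Delta p<\nu_2\Delta q,\qquad \sigma\Delta q\le\nu_1\Delta p.
\]
The first inequality and $\Delta p\ge-\Delta q$ give $\Delta q>0$, and the second then gives $\Delta p>0$. Hence $\sigma\Delta q\le\nu_1\Delta p\le r\Delta p<\nu_2\Delta q$, contradicting $\sigma>\nu_2$.

\section*{Proof of Lemma \ref{mono}}

We use induction on $2x_1+x_2$, noting that $\beta\ge\alpha$. If $x_2=1$, then \eqref{comm}, the monotonicity of $f_1(\cdot,0)$, and Lemma~\ref{pos} give
\begin{align*}
\Delta w(x)&=f_1(x_1+s,0)-f_1(x_1,0)+f_2(T_1x)\\
&\quad+(\beta-\alpha)(sh_1-h_2)\ \ge\ \gamma-\beta h_2>0.
\end{align*}

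Let $x_2\ge2$. Applying \eqref{rec} at $x'$ and at $x$, we get
\begin{equation}\label{step}
\Delta w(x)=\Delta p(T_2x)+\Delta q(T_1x).
\end{equation}
If $x_1\ge2$, the induction hypothesis holds at $T_2x$ and at $T_1x$. Both terms in \eqref{step} are then nonnegative, the first by Lemma~\ref{local}(i) with $\eta=0$ and the second by Lemma~\ref{local}(ii).

It remains to treat $x_1=1$. Let $r$ and $\eta$ take their values at $T_2x$, and put $y=T_1x=(0,x_2+1)$. The induction hypothesis and Lemma~\ref{local}(i) give
\[
(r+\nu_2)\Delta p(T_2x)\ge-\delta\eta\ge-\nu_1\eta.
\]
By \eqref{step}, it suffices to offset this loss by showing that
\begin{equation}\label{gain}
(r+\nu_2)\Delta q(y)\ge\nu_1\eta.
\end{equation}
Station~2 is optimal at $y$, so $\Delta H_2(y)\le0$. Since $y_2\ge3$, the equality case of \eqref{dH2} turns this into
\begin{equation}\label{empty}
\sigma\Delta q(y)\ge\nu_1\Delta p(y).
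\end{equation}

If $s=0$, then $f_1(y)=f_1(y')=0$, so $\Delta p(y)=\alpha h_2=\eta$. Now \eqref{gain} follows from \eqref{empty}, because
\[
r+\nu_2=\nu_1+\xi_1+\nu_2>\mu_1+\nu_2\ge\sigma.
\]

If $s=1$, then $y'=x$, and by \eqref{comm},
\begin{align*}
\Delta w(y)&=f_1(x)-f_2(x)+f_2(y)+(\beta-\alpha)(h_1-h_2)\\
&\ge f_1(T_2x)=\eta.
\end{align*}
Adding $\nu_1\Delta q(y)$ to both sides of \eqref{empty} therefore gives $(\nu_1+\sigma)\Delta q(y)\ge\nu_1\eta$. Again \eqref{gain} follows, because
\[
r+\nu_2=\nu_1+\mu_1+\nu_2\ge\nu_1+\sigma.
\]
This completes the induction.

\end{document}
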